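# A Strongly Polynomial Dual Simplex Algorithm without Scaling for the Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The polynomial-time dual network simplex algorithms of Ikura and Nemhauser, Nakayama and their successors are guided by scaling or by other data carried from pivot to pivot. We show that no such data are needed. We give a deterministic rule, the *steepest cut rule*, which chooses the leaving arc from the current tree and its flow alone. From any dual feasible tree of an uncapacitated network with $n$ vertices, it stops after $O(n^5\log^3n)$ pivots. The same bound holds for a capacitated network $(V,A)$ with $n=|V|+|A|$. The rule maximizes the ratio used in dual steepest edge pricing over a larger family of cuts. In contrast, we show that the dual steepest edge rule itself needs $2^{\Omega(n^{1/4})}$ pivots, from a suitable initial tree, on a single-sink shortest path problem with total supply at most $2n$.

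## 0. Background

Ikura and Nemhauser [15] gave a polynomial-time dual simplex algorithm for the transportation problem, and Nakayama [16] carried it over to general capacitated networks. In [16] the leaving arc is found by partitioning the current tree so that a measure of primal infeasibility, the deficiency, never increases. This gives $O(|V|^2d)$ pivots for initial deficiency $d$. To obtain a polynomial bound, the method is applied to a sequence of problems with rounded capacities. The result is therefore a sequence of simplex runs on different problems.

Orlin, Plotkin and Tardos [17] used scaling to steer a single run of $O(|A|^2\log|V|)$ pivots, and Armstrong and Jin [1] reduced this to $O(|A||V|\log|V|)$. These algorithms maintain auxiliary data besides the basis. The classical pricing rules are of a different kind. The largest infeasibility rule and the dual steepest edge rule of Forrest and Goldfarb [11], a standard choice in practice, are *memoryless*: the leaving arc is a function of the current basis and its primal solution. To our knowledge, no deterministic rule of this kind has been proved polynomial for the general minimum cost flow problem.

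On the negative side, Zadeh [19] constructed networks with exponentially large data on which several classical methods take exponential time. For general linear programs, lower bounds are known for steepest edge rules [13, 3] and for classes of memoryless rules [6]. We know of no superpolynomial lower bound for dual steepest edge pricing on networks.

In this paper we prove two results.

1. There is a deterministic memoryless rule which is strongly polynomial (Theorem 4.5). It has no parameters, does not read the costs, allows any tie-breaking in the ratio test, and never increases the deficiency. Its pivot bound is larger than those of [1, 17]. What is new is that the current tree suffices to choose the pivot.
2. The two classical rules are not polynomial on networks, even when the supplies are polynomially bounded integers (Theorem 5.4). Thus neither admits a bound like the $O(|V|^2d)$ bound of [16].

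Several ingredients come from earlier work. Cuts of maximum mean violation were used outside the simplex method in [10], and least-squares flows in [14]. Our level sets are those of Fujishige's minimum-norm base [12]. Measuring progress by squared excesses, across a gap in their values, is an idea from market equilibrium algorithms [5, 9]. Pivoting around a fixed subtree is related to [2, 4]. Proposition 4.4 uses an argument of Goemans reported by Radzik [18]. The skeleton in Section 5 is a form of Zadeh's network (see also [8]), and gadgets which make one rule imitate a fixed order were used in [7].

## 1. Minimum Cost Flow Problem

Let $G=(V,A)$ be a connected directed graph with $n\geq2$ vertices. We write $\delta^+v$ and $\delta^-v$ for the sets of arcs leaving and entering $v$. For a function $f$ and a set $S$, put $f(S)=\sum_{i\in S}f(i)$. Given real costs $c$ and real supplies $q$ with $q(V)=0$, we consider

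$$\text{(P):}\quad \min\sum_{a\in A}c(a)x(a),\qquad x(\delta^+v)-x(\delta^-v)=q(v)\ \ (v\in V),\qquad x\geq0 .$$

A capacity constraint $x(a)\leq b(a)$ on $a=(u,v)$ is brought into this form in the usual way. Replace $a$ by a new vertex $w$ of supply $-b(a)$, an arc $(u,w)$ of cost $c(a)$ and an arc $(v,w)$ of cost $0$, and add $b(a)$ to $q(v)$. The two arcs carry $x(a)$ and the slack $b(a)-x(a)$. The new equations arise from the slack form of the capacitated problem by invertible row operations, so the two problems have the same bases and pivots. Hence our upper bounds apply to the capacitated problem of [16] with $n=|V|+|A|$.

## 2. Dual Simplex Method for the Minimum Cost Flow Problem

### 2.1. Potential and Flow

A spanning tree $T$, regarded as a set of arcs, determines a potential $p$ up to a constant by the requirement that the reduced cost

$$\tau(u,v)=c(u,v)+p(u)-p(v)$$

vanish on $T$. The tree is *dual feasible* if $\tau\geq0$.

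The tree also determines a unique solution $x$ of the equations of (P) which vanishes outside $T$. For $a\in T$, let $S_a$ be the vertex set of the component of $T-a$ containing the head of $a$. Then $x(a)=-q(S_a)$. The arc $a$ is *infeasible* if $x(a)<0$. A dual feasible tree without infeasible arcs is optimal.

### 2.2. Pivot Operation

Let $a$ be an infeasible arc of a dual feasible tree $T$.

**Procedure PIVOT$(T,a)$**

Step 1: If no arc of $G$ leaves $S_a$, stop. Problem (P) is infeasible, since $q(S_a)>0$.

Step 2: Choose any arc $a'$ of minimum reduced cost among those leaving $S_a$. Decrease $p$ by $\tau(a')$ on $S_a$, and replace $T$ by $T-a+a'$.

The new tree is dual feasible, and the dual objective value does not decrease. It remains to specify $a$.

The *largest infeasibility rule* maximizes $-x(a)$. For the *dual steepest edge rule*, fix a root $r$ and delete its redundant equation. The row of the basis inverse belonging to $a$ is then, up to sign, the incidence vector of the component $B_a$ of $T-a$ not containing $r$. The rule divides the infeasibility by the Euclidean norm of this row. That is, it maximizes

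$$q(S_a)/\sqrt{|B_a|}. \tag{2.1}$$

## 3. Refinement of Dual Simplex Method

Section 3.1 introduces the vertex set from which the leaving arc is chosen. Section 3.2 describes this set by means of deficiency functions, and Section 3.3 states the algorithm.

### 3.1. Steepest Cut

A nonempty set $S\subseteq V$ is *closed* if no arc of $T$ leaves it. The sets $S_a$ and $V$ are closed. For a closed set $S$ we have

$$q(S)=-\sum\{x(a):a\in T\text{ enters }S\}. \tag{3.1}$$

Define the *slope* of $T$ by

$$\mu(T)=\max\{q(S)/\sqrt{|S|}: S\text{ is closed}\}.$$

By (3.1), $\mu(T)>0$ if and only if $T$ has an infeasible arc. In this case a closed set attaining the maximum is called *steepest*. The steepest set of least cardinality is the *steepest cut* $H(T)$. It is unique by Proposition 3.2 below.

The *components* of $H=H(T)$ are those of the forest $T[H]$ induced on $H$. The *degree* of a component is the number of tree arcs entering it.

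**Example-1:** Let $T=\{(2,1),(2,3),(4,3)\}$ and $q=(3,-5,4,-2)$. The sets $S_a$ are $\{1\}$, $\{3,4\}$ and $\{1,2,3\}$. The steepest cut is none of these. It is $\{1,3\}$, with slope $7/\sqrt2$, and its components $\{1\}$ and $\{3\}$ have degrees 1 and 2.

### 3.2. Deficiency Functions

A *pseudoflow on $T$* is a function $y\geq0$ on $A$ which vanishes outside $T$. Its excess is $e_y(v)=q(v)-y(\delta^+v)+y(\delta^-v)$, and we put $z_y=\max(e_y,0)$. For every closed set $S$,

$$q(S)\leq e_y(S)\leq z_y(S). \tag{3.2}$$

We define the *deficiency* and the *quadratic deficiency* by

$$d(T)=\min_y\sum_v z_y(v),\qquad D(T)=\min_y\sum_v z_y(v)^2,$$

where $y$ ranges over the pseudoflows on $T$. The first plays the role of the deficiency in [16]. Both minima are attained: since $e_y(V)=0$ and $T$ is a tree, a bound on $z_y$ gives a bound on $y$.

For the rest of this subsection, assume $\mu=\mu(T)>0$, fix $y$ attaining $D(T)$, and write $z=z_y$. A *level set* is a nonempty set of the form $\{v:z(v)>t\}$ with $t\geq0$.

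**Proposition 3.1.** Every level set $S$ is closed, and $y$ vanishes on the arcs entering it. Every component $R$ of $T[S]$ satisfies $q(R)=z(R)>0$. Moreover, $d(T)=z(V)$.

Proof: For $a=(u,v)\in T$, the derivative of $\sum z_y^2$ with respect to $y(a)$ is $2(z(v)-z(u))$. By optimality, $z(u)\leq z(v)$, with equality if $y(a)>0$. This proves the first assertion. It follows that $y$ vanishes on all arcs with exactly one end in $R$, so $q(R)=e_y(R)=z(R)>0$.

By (3.2) and $\mu>0$, the set $S=\{v:z(v)>0\}$ is nonempty, and it satisfies $q(S)=z(V)$. Applying (3.2) to this set and an arbitrary pseudoflow gives $d(T)\geq z(V)$, and $y$ attains this value. □

The next proposition is the key to the algorithm. Because the square root is strictly concave, the values of $z$ have a gap at the boundary of a steepest set.

**Proposition 3.2.** Put $L=1+\ln n$.

(1) We have $z(S)\leq\mu\sqrt{|S|}$ for every $S\subseteq V$.

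(2) A nonempty set attains equality in (1) if and only if it is steepest. Every steepest set $S$ is a level set, and

$$z(u)-z(v)\geq \frac{\mu}{4n^{3/2}}\qquad(u\in S,\ v\notin S). \tag{3.3}$$

In particular, the steepest sets form a chain.

(3) We have $D(T)\leq L\mu^2$.

Proof: (1) Let $z_1\geq\dots\geq z_n$ be the values of $z$, and put $Z(k)=z_1+\dots+z_k$. Since $e_y(V)=0$, we have $z_n=0$. The inequality $Z(k)\leq\mu\sqrt k$ holds for $k=0$, and by Proposition 3.1 it holds whenever $k$ is the size of a level set. Between consecutive such values $Z$ is linear, and after the last one it is constant. Since $\sqrt k$ is concave and increasing, the inequality holds for all $k$.

(2) A steepest set attains equality by (3.2). Conversely, let $S$ attain equality and put $k=|S|$. Applying (1) to $S-u$ and to $S+v$ gives

$$z(u)\geq\mu(\sqrt k-\sqrt{k-1})\quad(u\in S),\qquad z(v)\leq\mu(\sqrt{k+1}-\sqrt k)\quad(v\notin S).$$

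The first inequality and $z_n=0$ show that $k<n$. The difference of the two bounds is

$$\frac{2\mu}{(\sqrt{k+1}+\sqrt{k-1})(\sqrt k+\sqrt{k-1})(\sqrt{k+1}+\sqrt k)}\geq\frac{\mu}{4n^{3/2}}.$$

Thus (3.3) holds and $S$ is a level set. By Proposition 3.1, $S$ is closed and $q(S)=z(S)=\mu\sqrt k$.

(3) By (1), $z_k\leq Z(k)/k\leq\mu/\sqrt k$. Square and sum over $k$. □

### 3.3. Description of Algorithm

**Algorithm (steepest cut rule)**

Step 0: (Initialization) Take any dual feasible tree $T$.

Step 1: (Steepest cut) If $T$ has no infeasible arc, stop. Otherwise find $H=H(T)$.

Step 2: (Leaving arc) Choose a component $R$ of $H$ of least degree, and an infeasible arc $a\in T$ entering $R$.

Step 3: (Pivot operation) Carry out PIVOT$(T,a)$ and return to Step 1.

The component $R$ is closed, and $q(R)>0$ by Propositions 3.1 and 3.2. Hence the arc $a$ exists by (3.1). All remaining choices may be made arbitrarily, for example by least index. The functions $y$, $d$ and $D$ occur only in the analysis.

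## 4. Estimation of the Computational Complexity of the Algorithm

Throughout this section, $T'=T-a+a'$ denotes the tree after a pivot of the algorithm, and $H=H(T)$. The only property of $a'$ we use is that it leaves $S_a$. We call the pivot *cutting* if $a'$ leaves $H$.

### 4.1. Change of the Deficiency and the Steepest Cut

**Proposition 4.1.** We have $d(T')\leq d(T)$, $D(T')\leq D(T)$ and $\mu(T')\leq\mu(T)$. Moreover:

(1) If the pivot is not cutting, then $\mu(T')=\mu(T)$ and $H(T')=H$.

(2) If the pivot is cutting, then

$$D(T')\leq D(T)-\frac{\mu(T)^2}{32n^3},$$

and either $\mu(T')<\mu(T)$ or $|H(T')|>|H|$.

Proof: Let $y$, $z$ and $\mu$ belong to $T$ as in Section 3.2. The arc $a$ enters the level set $H$, so $y(a)=0$. Hence $y$ is also a pseudoflow on $T'$. Since $y$ attains both $d(T)$ and $D(T)$, the first two inequalities follow.

For a set $S$ closed in $T'$, (3.2) and Proposition 3.2(1) give

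$$q(S)\leq z(S)\leq\mu\sqrt{|S|}.$$

Hence $\mu(T')\leq\mu$. If equality holds, then by Proposition 3.2(2) every steepest set of $T'$ is a steepest set of $T$.

If the pivot is not cutting, then $H$ is closed in $T'$, and (1) follows. If it is cutting, then $H$ is not closed in $T'$, and the last assertion of (2) follows.

Finally, for a cutting pivot put $g=\mu/(4n^{3/2})$, and add flow $g/2$ on $a'=(u,v)$ to $y$. By (3.3), $z(u)\geq z(v)+g$. The value $z(u)$ falls by $g/2$ and $z(v)$ rises by at most $g/2$. The sum of squares therefore falls by at least

$$g\,(z(u)-z(v))-g^2/2\geq g^2/2=\mu^2/(32n^3).\qquad□$$

### 4.2. Pivot Operations for a Fixed Steepest Cut

Divide the sequence of pivots into *phases* by ending a phase after each cutting pivot. All pivots of a phase use the same set $H$.

**Proposition 4.2.** A phase has at most $nL$ pivots.

Proof: Let $\kappa$ be the number of components of $H$, and let $\gamma$ be their least degree. Since $H\neq V$ and each tree arc enters at most one component,

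$$1\leq\gamma\leq n/\kappa.$$

Consider a pivot which is not cutting. The leaving arc $a$ has its tail outside $H$, so $T[H]$ loses no arc. There are two cases.

Case 1: The tail of $a'$ is in $H$. Then so is its head, and $\kappa$ decreases by one.

Case 2: The tail of $a'$ is outside $H$. Then the components are unchanged. We have $R\subseteq S_a$, while the head of $a'$ is outside $S_a$. Thus $a'$ does not enter $R$, and the degree of $R$ falls from $\gamma$ to $\gamma-1$.

Hence $\kappa$ never increases, and at most $n/\kappa$ pivots are made with a given value of $\kappa$. Sum over $\kappa\leq n$. □

### 4.3. Number of Phases

We group the phases into *stages*. Let $\mu_j$ and $H_j$ be the slope and the steepest cut at the start of stage $j$. The stage ends as soon as the slope is at most $\mu_j/2$, or the algorithm stops.

**Proposition 4.3.** A stage has at most $128n^3L$ cutting pivots.

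Proof: At the start of stage $j$ we have $D\leq L\mu_j^2$ by Proposition 3.2(3). By Proposition 4.1, the nonnegative quantity $D$ never increases, and each cutting pivot of the stage reduces it by at least $\mu_j^2/(128n^3)$. □

**Proposition 4.4.** There are $O(n\log n)$ stages.

Proof: Consider the first $J$ stages. For $\xi\in\mathbb R^V$ put

$$\ell_j(\xi)=\left\lceil 2n/\sqrt{|H_j|}\right\rceil\xi(H_j).$$

Since $2n/\sqrt{|H_j|}\geq2$, we have $2n\mu_j\leq\ell_j(q)\leq3n\mu_j$. As $0<\mu_{j+1}\leq\mu_j/2$, a positive multiple of $q$ satisfies

$$3\ell_j(\xi)\geq4\ell_{j+1}(\xi)\quad(1\leq j<J),\qquad \ell_J(\xi)\geq1. \tag{4.1}$$

This system has $n$ variables, integer coefficients of absolute value at most $8n$, and right-hand sides $0$ or $1$. Cramer's rule, applied to a minimal face, gives a solution $\xi$ with all entries at most $n!(8n)^n$ in absolute value. For this solution,

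$$(4/3)^{J-1}\leq\ell_1(\xi)\leq2n^2\,n!\,(8n)^n.$$

Hence $J=O(n\log n)$. □

**Theorem 4.5.** For arbitrary real costs and supplies, any dual feasible initial tree and any tie-breaking, the steepest cut rule finds an optimal tree or proves (P) infeasible after

$$O(n^5\log^3n)$$

pivots. Each pivot takes $O(n^2+|A|)$ arithmetic operations, and neither $d$ nor $D$ ever increases. If the supplies are integral and the initial deficiency is $d_0>0$, the number of pivots is also

$$O\bigl(\min\{\,n^2d_0\log n,\ \ n^4\log^2n\,\log(nd_0)\,\}\bigr).$$

Proof: Every phase except possibly the last ends with a cutting pivot. Thus the first bound follows by multiplying those of Propositions 4.2, 4.3 and 4.4. The monotonicity is part of Proposition 4.1.

For integral supplies, $q(H)$ is always an integer between $1$ and $d_0$, by (3.2). By Proposition 4.1(2), different phases have different pairs $(q(H),|H|)$, so there are at most $nd_0$ phases. Also, a positive slope lies between $1/\sqrt n$ and $d_0$, so there are $O(\log(nd_0))$ stages. These facts give the other two bounds.

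To carry out Step 1, root $T$ anywhere. For each vertex $v$ and each $k$, compute the largest supply of a $k$-element set which is closed within the subtree at $v$, once with $v$ included and once with $v$ excluded. The empty set is allowed here. Joining two subtrees of sizes $n_1$ and $n_2$ by an arc takes $O(n_1n_2)$ operations, which is $O(n^2)$ in total. Comparing $q(S)^2/|S|$ for the resulting sets of positive supply yields $H$. Steps 2 and 3 take $O(|A|)$ operations. For rational data, all numbers have polynomial size. □

## 5. Lower Bounds for the Classical Rules

We first construct a network on which a fixed order of priorities leads to exponentially many pivots. We then choose supplies which make the classical rules follow that order.

### 5.1. The Network

Fix $k\geq1$. The network $N_k$ has one vertex $s_0=t_0$ of level $0$, and two vertices $s_i,t_i$ of level $i$ for $1\leq i\leq k$. The root is $t_k$. The remaining vertices and the arcs are as follows.

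- Each vertex $w$ of level $i\geq1$ *owns* two *main arcs* $(s_{i-1},w)$ and $(w,t_{i-1})$. They have level $i$ and cost $10^i$.
- Each main arc $e=(u,v)$ has an auxiliary vertex $\bar e$, with an arc $(\bar e,u)$ of cost $1$ and an arc $(\bar e,v)$ of cost $c(e)$. These two arcs and $e$ form the *triangle* of $e$.
- There is a *return arc* of cost $10^{k+1}$ from $t_k$ to each $\bar e$.

The network is strongly connected and has $6k+1$ vertices. For every potential and every main arc $e=(u,v)$,

$$\tau(\bar e,v)-\tau(\bar e,u)=\tau(e)-1. \tag{5.1}$$

We distinguish three states of $e$ according to which arcs of its triangle lie in the tree. The last column below follows from (5.1).

| State of $e$ | Tree arcs of the triangle | Consequence |
|---|---|---|
| tight | $e,\ (\bar e,v)$ | $\tau(\bar e,u)=1$ |
| half | $(\bar e,u),\ (\bar e,v)$ | $\tau(e)=1$ |
| loose | $(\bar e,u)$ | $\tau(\bar e,v)=\tau(e)-1$ |

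A main arc which is tight or half is a *link*. Give each main arc one of these states in such a way that every vertex of positive level owns exactly one link. The listed arcs then form a spanning tree, which we call *regular*.

**Proposition 5.1.** A regular tree is dual feasible. For a loose arc $e=(u,v)$ of level $i$, both $\tau(e)$ and $\tau(\bar e,v)$ lie strictly between $10^i$ and $3\cdot10^i$. Every return arc has reduced cost greater than $3\cdot10^k$.

Proof: Across a link of level $j$, the potential changes by at most $10^j$. Hence $|p(s_{i-1})-p(t_{i-1})|<\frac29 10^i$. The reduced costs of the two main arcs owned by a vertex of level $i$ add up to

$$2\cdot10^i+p(s_{i-1})-p(t_{i-1}),$$

and that of the link is $0$ or $1$. This gives the bounds for loose arcs. Similarly, $|p(\bar e)-p(t_k)|<4\cdot10^k$, which gives the bound for return arcs. The other nontree arcs have reduced cost $1$. □

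### 5.2. An Exponential Sequence of Pivot Operations

From now on, *the path* means the tree path from $s_k$ to $t_k$. An arc $a$ on it is *backward* if $s_k\in S_a$, and *forward* otherwise.

Define a weight $\sigma$ on the vertices by letting each main arc $e=(u,v)$ of level $i$ contribute $+i$ to $\sigma(u)$ and $-i$ to $\sigma(\bar e)$. In each of the three states, $u$ and $\bar e$ are joined by tree arcs of their own triangle. Thus, for an arc $a$ of a regular tree, only the triangle containing $a$ can make a nonzero contribution to $\sigma(S_a)$. If this is the triangle of a main arc $e$ of level $i$, then $|\sigma(S_a)|\leq i$ and

$$\sigma(S_a)=-i\ \text{ if } a=e,\qquad \sigma(S_a)\geq0\ \text{ if } e\text{ is half}. \tag{5.2}$$

We consider pivot rules and supplies with the following property.

(C) At every regular tree which has a backward arc, the leaving arc is a backward arc $a$ maximizing $\sigma(S_a)$.

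**Proposition 5.2.** Assume (C). Let $T$ be a regular tree which has a backward arc and whose links are all tight. The next three pivots replace a backward link of least level by the other main arc of its owner. The resulting tree is regular and all its links are tight.

Proof: The auxiliary vertices are leaves of $T$, so the backward arcs are main arcs. By (5.2), the leaving arc is a backward main arc $e=(u,v)$ of least level, say $i$. Let $w$ be its owner, and let $f=(u',v')$ be the other main arc of $w$.

In each pivot below, the triangle of any link other than the one being changed lies on one side of the cut. By Proposition 5.1, the nontree arcs of loose triangles and the return arcs have reduced costs greater than $10$.

First pivot: The arc $(\bar e,u)$ leaves $S_e$ and has reduced cost $1$. It enters the tree, and $e$ becomes half.

Second pivot: Now $(\bar e,v)$ is backward, and it leaves by (5.2). Its cut separates $w$ from all other vertices of level at most $i$. Hence $f$ is the only loose arc of level at most $i$ crossing the cut. One of $e,f$ enters $w$ and the other leaves $w$, so they cross the cut in opposite directions. Thus $u'$ and $\bar f$ are on the side of $s_k$. By Proposition 5.1 and $\tau(\bar f,v')=\tau(f)-1$, the entering arc is $(\bar f,v')$. Now $e$ is loose and $f$ is half.

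Third pivot: The path passes through $u',\bar f,v'$ in this order. So $(\bar f,u')$ is backward, and it leaves by (5.2). The arc $f$ has reduced cost $1$ and enters the tree, which makes it tight. □

We call these three pivots a *switch* of $w$. Let $T_0$ be the regular tree with tight links $(s_{i-1},s_i)$ and $(t_i,t_{i-1})$ for $1\leq i\leq k$.

**Proposition 5.3.** Under (C), at least $2^{k+1}-2$ switches are made from $T_0$.

Proof: We prove the following statement by induction on $i$. Suppose that all links are tight, that the path visits all vertices of level at most $i$, and that all links of level at most $i$ are backward. Then the next $2^{i+1}-2$ switches have level at most $i$. Afterwards the path again visits all these vertices, and all links of level at most $i$ are forward.

The case $i=0$ is trivial. For $i\geq1$, let $w$ and $w'$ be the vertices of level $i$ in the order of the path. Their links are backward, so they are $(s_{i-1},w)$ and $(w',t_{i-1})$. By induction, the first $2^i-2$ switches turn the part of the path between them into a directed path $\Pi$ from $s_{i-1}$ to $t_{i-1}$ through all vertices of lower level.

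Next, one of $w,w'$ is switched. Both are then linked to the same vertex, so the path contains no link of level less than $i$. The link of the other one is still backward, and that vertex is switched next.

The links of level $i$ are now $(w,t_{i-1})$ and $(s_{i-1},w')$, and both are forward. The path traverses $\Pi$ in reverse, so the induction hypothesis applies again. The total is $2(2^i-2)+2=2^{i+1}-2$.

The tree $T_0$ satisfies the hypothesis with $i=k$. □

### 5.3. Choice of the Supplies

**Theorem 5.4.** For every $k\geq1$, each of the following is a feasible instance of (P) with positive integral costs, together with a dual feasible initial tree. On it, the stated rule makes at least $6(2^k-1)$ pivots, however ties are broken.

(1) For the largest infeasibility rule, there is an instance with $n=6k+1$ vertices and integral supplies of absolute value $O(k)$.

(2) For the dual steepest edge rule, there is an instance with $n=O(k^4)$ vertices in which the root is the only sink, and the other supplies are nonnegative integers with sum at most $2n$.

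Proof: By Propositions 5.2 and 5.3, it suffices to establish (C).

(1) Take $N_k$ with supplies $\sigma$, then add $3k$ at $s_k$ and subtract $3k$ at $t_k$. In a regular tree, a backward arc has infeasibility $3k+\sigma(S_a)\geq2k$. A forward arc is feasible, and an arc off the path has $|x(a)|=|\sigma(S_a)|\leq k$. Hence (C) holds.

(2) Attach $i$ new leaves to $\bar e$ for each main arc $e$ of level $i$. The network then has $Q=2k^2+8k+1$ vertices, which we call *core* vertices. Attach $M=4Q^2$ further leaves to $s_k$, so that $n=M+Q$. Each new leaf has supply $0$, weight $\sigma=0$, and one outgoing arc of cost $1$. These arcs lie in every spanning tree and carry no flow, so Propositions 5.1–5.3 are unaffected.

Give supply $1$ to each $\bar e$, and supply $1+\sigma(v)$ to each vertex $v$ of the form $s_i$ or $t_i$. These supplies are positive and have sum $Q$. Then add $2M$ at $s_k$ and subtract $2M+Q$ at the root. Every vertex can reach the root, so the instance is feasible.

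Let $a$ be a backward arc of a regular tree. Then $B_a=S_a$. Let $\nu$ be the number of core vertices in $S_a$, and put $\sigma_a=\sigma(S_a)$. For an auxiliary vertex $\bar e$ together with its leaves, the supply minus the number of vertices is $\sigma(\bar e)$. Therefore

$$q(S_a)=2M+\nu+\sigma_a,\qquad |B_a|=M+\nu,$$

and the square of (2.1) is

$$\frac{(2M+\nu+\sigma_a)^2}{M+\nu}=4(M+\sigma_a)+\frac{(\nu-\sigma_a)^2}{M+\nu}.$$

Since $|\nu-\sigma_a|\leq2Q$, the last term lies in $[0,1]$. As $\sigma_a$ is an integer, a backward arc with larger $\sigma_a$ has a strictly larger value of (2.1).

Forward arcs are feasible. For an arc off the path, $B_a$ contains neither $s_k$ nor $t_k$. Hence $|x(a)|\leq Q$, and the square of (2.1) is at most $Q^2<4(M-k)$. Such an arc is never chosen while a backward arc exists, and (C) follows. □

The instance in (2) is a shortest path problem, since all supplies are sent to the root along uncapacitated arcs. Its initial deficiency is at most $2n$. From the same initial tree, the dual steepest edge rule makes $2^{\Omega(n^{1/4})}$ pivots, while by Theorem 4.5 the steepest cut rule makes $O(n^3\log n)$.
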